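\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\cb}[1]{\boldsymbol{#1}}
\newcommand{\bA}{\cb{A}}\newcommand{\bB}{\cb{B}}\newcommand{\bC}{\cb{C}}
\newcommand{\bG}{\cb{G}}\newcommand{\bH}{\cb{H}}\newcommand{\bI}{\cb{I}}
\newcommand{\bK}{\cb{K}}\newcommand{\bQ}{\cb{Q}}\newcommand{\bR}{\cb{R}}
\newcommand{\bT}{\cb{T}}\newcommand{\bP}{\overline{\cb{P}}}
\newcommand{\be}{\cb{e}}\newcommand{\bff}{\cb{f}}\newcommand{\bg}{\cb{g}}
\newcommand{\br}{\cb{r}}\newcommand{\bs}{\cb{s}}\newcommand{\bt}{\cb{t}}
\newcommand{\bu}{\cb{u}}\newcommand{\bv}{\cb{v}}\newcommand{\bw}{\cb{w}}
\newcommand{\bx}{\cb{x}}\newcommand{\by}{\cb{y}}
\newcommand{\bpsi}{\cb{\psi}}\newcommand{\bsig}{\cb{\sigma}}
\newcommand{\bSig}{\cb{\Sigma}}\newcommand{\bGam}{\cb{\Gamma}}
\newcommand{\bDel}{\cb{\Delta}}\newcommand{\bdel}{\cb{\delta}}
\newcommand{\bPhi}{\cb{\Phi}}\newcommand{\one}{\cb{1}}
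\newcommand{\N}[1]{\mathcal{N}_{#1}}\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\vc}{vec}\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Clustered Multitask Diffusion LMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Richard and Sayed described the behavior of diffusion LMS over clustered multitask networks through four results: stability in the mean, mean-square stability, and expressions for the transient and steady-state mean-square deviation. In this paper, we derive all four from one scalar bound per node and the usual variance relation. The same bound yields both stability results, and the learning curve follows from a single cancellation. No term is neglected. As a consequence, the requirement of a sufficiently small step-size becomes an explicit range, and the error of the small step-size formulas can be bounded. Examples show that the range is tight for some networks.
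\end{abstract}

\section{Introduction}

Diffusion strategies let the nodes of a network learn from streaming data by alternating local updates with neighborhood averaging~\cite{Sayed}. Chen, Richard and Sayed~\cite{CRS} extended them to networks whose clusters estimate different but related vectors. Their main result is a performance analysis, stated without proof as four theorems. Proofs appear in the journal version~\cite{CRSj}, which uses normalized and possibly asymmetric regularization weights.

The established argument, also followed for related algorithms in~\cite{CRS15,Async,Latent}, has three separate parts. First, the matrix $\bB$ that drives the mean error is shown to be stable through properties of the block maximum norm. Second, the matrix $\bK$ that drives the second-order moments is replaced by $\bB^\top\otimes\bB^\top$, which differs from it by a term of order $\mu^2$ in the step-size $\mu$. Making this step rigorous takes further work, because the stability margin also vanishes with $\mu$. Third, the variance relation is unrolled into sums, and the sums at consecutive instants are subtracted and regrouped to obtain the mean-square deviation (MSD) curve. Mean-square bounds that avoid the approximation are known for single-task diffusion~\cite{ChenSayed} and for another multitask recursion~\cite{Graphs}. They split the update into an exact gradient step and gradient noise. In~\cite{Graphs}, one then constructs a noise-free fixed point, bounds its bias, and bounds the fluctuations around it.

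Our aim is to shorten this analysis. We merge the first two parts into one lemma, which applies the triangle inequality to root-mean-square errors in the homogeneous random recursion. It needs no block matrix norm, perturbation argument, gradient noise model or fixed point. We replace the third part by a quantity that is simply multiplied by $\bK$ at each step. The complete proof occupies Sections~\ref{sec:lemma} and~\ref{sec:thms}. Section~\ref{sec:acc} is a supplement on which that proof does not depend.

Several ingredients are borrowed. Comparing a vector of nodewise errors with a nonnegative linear recursion is the approach of~\cite{ChenSayed,Graphs}, and for deterministic matrices our bound amounts to the block maximum norm estimate of~\cite{CRSj,Async}. The fourth-moment condition is familiar for a single LMS filter~\cite{Feuer,Bach}. The variance relation and its passage to the limit are standard~\cite{Sayed,CRSj}. Nodes that use no data were treated in the single-task case in~\cite{Tu}. The decomposition in Section~\ref{sec:acc} is the first step of the expansion in~\cite{Aguech}.

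\medskip\noindent\textbf{Notation.}
Vectors and matrices are set in boldface, $\bI$ is an identity matrix, and $\one$ is the all-ones vector. Inequalities are entrywise for vectors and in the semidefinite order for symmetric matrices. A matrix is \emph{stable} if its powers tend to zero. For $\bsig=\vc(\bSig)$, we write $\|\bu\|^2_{\bsig}=\bu^\top\bSig\bu=(\bu^\top\otimes\bu^\top)\bsig$. For a random block vector $\bu=\col\{\bu_1,\dots,\bu_N\}$, the vector $\rms(\bu)\in\mathbb{R}^N$ has entries $(E\|\bu_k\|^2)^{1/2}$. Node $k$ has neighborhood $\N{k}$, which contains $k$, and lies in cluster $\C(k)$.

\section{Network model and problem formulation}

\subsection{Clustered multitask network}

The $N$ nodes are partitioned into clusters. At time $n$, node $k$ observes a regressor $\bx_k(n)\in\mathbb{R}^L$ and the scalar
\begin{equation}\label{eq:model}
d_k(n)=\bx_k^\top(n)\bw_k^\star+z_k(n),
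\end{equation}
where $\bw_k^\star$ depends only on the cluster of $k$. We use the data model of~\cite{CRS}. As in~\cite{CRSj}, temporal whiteness is understood as independence over time.

\begin{assumption}\label{as:data}
The regressors are i.i.d.\ over time and independent over space, with $\bR_{x,k}=E\{\bx_k(n)\bx_k^\top(n)\}>0$. Each noise sequence $z_k(n)$ is i.i.d., with zero mean and variance $\sigma_{z,k}^2$, and is independent of the regressors and of the other noise sequences. The initial estimates are square-integrable and independent of all these data.
\end{assumption}

For mean-square statements about the algorithm, the regressors are understood to have finite fourth moments. Otherwise the MSD can be infinite after one iteration.

\subsection{Problem formulation}

Let $\tau\ge0$, and let $\rho_{k\ell}\ge0$ be weights that vanish unless $\ell\in\N{k}\setminus\C(k)$. The network seeks one vector per cluster so as to minimize
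\begin{equation}\label{eq:cost}
\sum_k E\,|d_k(n)-\bx_k^\top(n)\bw_{\C(k)}|^2+\frac{\tau}{2}\sum_{k,\ell}\rho_{k\ell}\|\bw_{\C(k)}-\bw_{\C(\ell)}\|^2 .
\end{equation}
The weights enter only through
\[
p_{k\ell}=\tfrac12(\rho_{k\ell}+\rho_{\ell k}),\qquad q_k=\sum_\ell p_{k\ell},\qquad \bP=[p_{k\ell}],\qquad \bQ=(\diag\{q_k\}-\bP)\otimes\bI_L .
\]
The scalar $q_k$ is written $\bQ_{kk}$ in~\cite{CRS}.

\section{Distributed adaptive estimation algorithm}

\subsection{Diffusion strategy and error recursion}

Let $\bA=[a_{\ell k}]$ and $\bC=[c_{\ell k}]$ have nonnegative entries that vanish unless $\ell\in\N{k}\cap\C(k)$, with $\bA^\top\one=\one$ and $\bC\one=\one$. The strategy proposed in~\cite{CRS} for~\eqref{eq:cost} is\footnote{The final display of the algorithm in~\cite{CRS} omits the factor $\mu$ before $\tau$ and has $\bpsi_k$ for $\bpsi_\ell$. The derivation and analysis there concern~\eqref{eq:atc}. In Theorem~\ref{th:trans} we likewise restore a missing parenthesis and move the square in the definition of $\zeta(n)$ inside the expectation.}
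\begin{equation}\label{eq:atc}
\begin{aligned}
\bpsi_k(n+1)&=\bw_k(n)+\mu\sum_\ell c_{\ell k}\big[d_\ell(n)-\bx_\ell^\top(n)\bw_k(n)\big]\bx_\ell(n)+\mu\tau\sum_\ell p_{k\ell}\big[\bw_\ell(n)-\bw_k(n)\big],\\
\bw_k(n+1)&=\sum_\ell a_{\ell k}\,\bpsi_\ell(n+1),
\end{aligned}
\end{equation}
with $\mu>0$. Put $\bw^\star=\col\{\bw_k^\star\}$, $\bv(n)=\col\{\bw_k(n)\}-\bw^\star$, $\bA_I=\bA\otimes\bI_L$ and $\bC_I=\bC\otimes\bI_L$. Since $\bA$ and $\bC$ only link nodes with the same $\bw_k^\star$, inserting~\eqref{eq:model} into~\eqref{eq:atc} gives
\begin{equation}\label{eq:err}
\bv(n+1)=\bB(n)\bv(n)+\mu\,\bg(n)-\mu\tau\,\br,
\end{equation}
where
\begin{align*}
\bB(n)&=\bA_I^\top\big[\bI-\mu(\diag\{\bH_k(n)\}+\tau\bQ)\big], & \bH_k(n)&=\sum_\ell c_{\ell k}\,\bx_\ell(n)\bx_\ell^\top(n),\\
\bg(n)&=\bA_I^\top\bC_I^\top\col\{\bx_k(n)z_k(n)\}, & \br&=\bA_I^\top\bQ\bw^\star .
\end{align*}
The data at time $n$ are independent of $\bv(n)$, and $\bg(n)$ has zero mean. We shall use the moments
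\begin{gather*}
\bR_k=E\{\bH_k(n)\}=\sum_\ell c_{\ell k}\bR_{x,\ell},\qquad \bB=E\{\bB(n)\},\qquad \bK=E\{\bB^\top(n)\otimes\bB^\top(n)\},\\
\bG=E\{\bg(n)\bg^\top(n)\}=\bA_I^\top\bC_I^\top\diag\{\sigma_{z,k}^2\bR_{x,k}\}\,\bC_I\bA_I .
\end{gather*}
We have $\bR_k>0$ unless column $k$ of $\bC$ is zero, in which case $\bH_k(n)=\bR_k=\cb{0}$. Zero columns are not excluded in~\cite{CRS}, but the bias formula given there contains $(\bB-\bI)^{-1}$. We ask only that this formula make sense.

\begin{assumption}\label{as:inv}
If $\bC$ has a zero column, then $\bB-\bI$ is invertible.
\end{assumption}

\subsection{Small step-size model}

The MSD formulas of~\cite{CRS} have $\bB^\top\otimes\bB^\top$ in place of $\bK$. This is the value that $\bK$ takes when $\bH_k(n)$ is replaced by its mean in~\eqref{eq:err}, with $\bg(n)$ unchanged. We can therefore treat two versions of~\eqref{eq:err} together:
\begin{itemize}
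\item[(a)] \emph{The algorithm.} Here $\bH_k(n)$ is as defined above. We set $\beta_k=\lambda_{\max}\big(\bR_k^{-1}E\{\bH_k^2(n)\}\big)$, or $\beta_k=0$ if $\bR_k=\cb{0}$.
\item[(b)] \emph{The small step-size model.} Here $\bH_k(n)=\bR_k$, so that $\bK=\bB^\top\otimes\bB^\top$. We set $\beta_k=\lambda_{\max}(\bR_k)$.
\end{itemize}
The two versions share $\bB$, $\bG$ and $\br$. In each, $\beta_k$ is the least nonnegative number such that
\begin{equation}\label{eq:beta}
E\{\bH_k^2(n)\}\le\beta_k\bR_k .
\end{equation}
Since $E\{\bH_k^2(n)\}\ge\bR_k^2$, we always have $\beta_k\ge\lambda_{\max}(\bR_k)$.

\section{Network performance analysis}

Assumptions~\ref{as:data} and~\ref{as:inv} are in force throughout. Lemma~\ref{lem} and Theorems~\ref{th:mean}--\ref{th:ss} hold for both versions, each with its own $\bK$ and $\beta_k$. Version~(a) gives exact statements about~\eqref{eq:atc}, and version~(b) gives the MSD formulas with the matrix $\bK$ used in~\cite{CRS}.

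\subsection{Stability of the coefficient matrices}\label{sec:lemma}

\begin{lemma}\label{lem}
The matrices $\bB$ and $\bK$ are stable if
\begin{equation}\label{eq:step}
\mu\,(\beta_k+2\tau q_k)<2\qquad\text{for all }k .
\end{equation}
\end{lemma}

\begin{proof}
Put $\alpha_k=1-\mu\tau q_k$, so that~\eqref{eq:step} reads $2\alpha_k>\mu\beta_k$. In particular, $\alpha_k>0$. By~\eqref{eq:beta},
\[
E\{(\alpha_k\bI-\mu\bH_k(n))^2\}\le\alpha_k^2\bI-\mu(2\alpha_k-\mu\beta_k)\bR_k .
\]
Let $\gamma_k$ be the square root of the largest eigenvalue of the left-hand side. Then $\delta_k=\alpha_k-\gamma_k$ is positive if $\bR_k>0$, and zero if $\bR_k=\cb{0}$. Block $k$ of $\bB(n)\bu$ is
\begin{equation}\label{eq:block}
\sum_\ell a_{\ell k}\Big[(\alpha_\ell\bI-\mu\bH_\ell(n))\bu_\ell+\mu\tau\sum_m p_{\ell m}\bu_m\Big].
\end{equation}
For square-integrable $\bu$ independent of the $\bH_\ell(n)$, the triangle inequality in $L^2$ therefore gives
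\begin{equation}\label{eq:T}
\rms(\bB(n)\bu)\le\bT\rms(\bu),\qquad \bT=\bA^\top(\diag\{\gamma_k\}+\mu\tau\bP),\qquad \bT\one=\one-\bA^\top\bdel .
\end{equation}
The entries of $\bT$ are nonnegative. If $\bC$ has no zero column, all row sums of $\bT$ are less than one, so $\bT^n\to\cb{0}$. By~\eqref{eq:T}, every column of $\bPhi(n)=\bB(n-1)\cdots\bB(0)$ then tends to zero in $L^2$. The factors being independent,
\[
\bB^n=E\{\bPhi(n)\}\to\cb{0},\qquad \bK^n=E\{\bPhi^\top(n)\otimes\bPhi^\top(n)\}\to\cb{0}.
\]

It remains to check that $\bT^n\to\cb{0}$ also when $\bC$ has zero columns. If not, $\bT^n\one$ decreases to a nonzero vector $\cb{h}=\bT\cb{h}\ge\cb{0}$. Let $S$ be the set of indices at which $\cb{h}$ is largest. Each row $k\in S$ of $\bT$ must sum to one and be supported on $S$. For such $k$, \eqref{eq:T} shows that $\delta_\ell=0$, and hence $\bR_\ell=\cb{0}$, whenever $a_{\ell k}>0$. By~\eqref{eq:block}, $\bB$ and $\bT\otimes\bI_L$ then have the same block rows on $S$. Thus $\bB$ is block triangular with a stochastic diagonal block $\bT_{SS}\otimes\bI_L$. It has the eigenvalue one, contrary to Assumption~\ref{as:inv}.
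\end{proof}

\subsection{Mean and mean-square behavior}\label{sec:thms}

We use twice the elementary fact that a linear recursion with a stable matrix and a convergent input converges.

\begin{theorem}[Stability in the mean]\label{th:mean}
Suppose that $\mu(\lambda_{\max}(\bR_k)+2\tau q_k)<2$ for all $k$, as is the case when
\[
0<\mu<\frac{2}{\max_k\lambda_{\max}(\bR_k)+2\tau\max_k q_k}.
\]
Then, from every initial condition,
\begin{equation}\label{eq:bias}
E\{\bv(\infty)\}\triangleq\lim_{n\to\infty}E\{\bv(n)\}=\mu\tau(\bB-\bI)^{-1}\br .
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem}, applied to version~(b), shows that $\bB$ is stable. In both versions, \eqref{eq:err} gives $E\{\bv(n+1)\}=\bB E\{\bv(n)\}-\mu\tau\br$, whose limit is~\eqref{eq:bias}.
\end{proof}

\begin{theorem}[Mean-square stability]\label{th:ms}
Under the condition of Theorem~\ref{th:mean}, if $\bK$ is stable, then $E\{\bv^\top(n)\bSig\bv(n)\}$ has a finite limit for every symmetric $\bSig$. Both hypotheses follow from~\eqref{eq:step}. In particular, strategy~\eqref{eq:atc} is mean-square stable for all sufficiently small $\mu$.
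\end{theorem}

\begin{proof}
Introduce the row vectors
\[
\bs(n)=E\{\bv^\top(n)\otimes\bv^\top(n)\},\quad \by(n)=(\bB E\{\bv(n)\})^\top\otimes\br^\top,\quad \bff=\mu^2\vc(\bG^\top)^\top+\mu^2\tau^2\,\br^\top\otimes\br^\top .
\]
We regard them as linear forms on the space $\mathcal{V}$ of vectorized symmetric matrices. This space is invariant under $\bK$, because $\bK\vc(\bSig)=\vc(E\{\bB^\top(n)\bSig\bB(n)\})$.

Expand $E\|\bv(n+1)\|_{\bsig}^2$ for $\bsig\in\mathcal{V}$ using~\eqref{eq:err}. The cross terms with $\bg(n)$ vanish, since the noise at time $n$ has zero mean and is independent of the regressors and $\bv(n)$. As $\bB(n)$ is independent of $\bv(n)$, what remains is
\begin{equation}\label{eq:var}
\bs(n+1)=\bs(n)\bK+\bff-2\mu\tau\,\by(n)\qquad\text{on }\mathcal{V}.
\end{equation}
The input converges by Theorem~\ref{th:mean}, so $\bs(n)$ converges when $\bK$ is stable. The remaining claims follow from Lemma~\ref{lem} and $\beta_k\ge\lambda_{\max}(\bR_k)$.
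\end{proof}

\begin{theorem}[Transient MSD]\label{th:trans}
Let $\bsig_I=\vc(\bI_{LN})$. For every $\mu$, the network MSD $\zeta(n)=\frac1N E\|\bv(n)\|^2$ satisfies
\begin{align}
\zeta(n+1)&=\zeta(n)+\frac1N\Big(\mu^2\vc(\bG^\top)^\top\bK^n\bsig_I-E\|\bv(0)\|^2_{(\bI-\bK)\bK^n\bsig_I}\nonumber\\
&\hspace{2.6cm}+\mu^2\tau^2\|\br\|^2_{\bK^n\bsig_I}-2\mu\tau\,[\bGam(n)+\by(n)]\,\bsig_I\Big),\label{eq:trans}\\
\bGam(n+1)&=\bGam(n)\bK+\by(n)(\bK-\bI),\qquad \bGam(0)=\cb{0},\label{eq:Gam}
\end{align}
where $\by(n)=(\bB E\{\bv(n)\})^\top\otimes\br^\top$.
\end{theorem}

\begin{proof}
Relation~\eqref{eq:var} holds for every $\mu$. Working on $\mathcal{V}$, set
\[
\bDel(n)=\bs(n)(\bK-\bI)+\bff+2\mu\tau\,\bGam(n).
\]
When~\eqref{eq:var} and~\eqref{eq:Gam} are inserted into $\bDel(n+1)$, the two terms in $\by(n)$ cancel and leave $\bDel(n+1)=\bDel(n)\bK$. Hence~\eqref{eq:var} can be written as
\[
\bs(n+1)-\bs(n)=\bDel(0)\bK^n-2\mu\tau\,[\bGam(n)+\by(n)],\qquad \bDel(0)=\bff-\bs(0)(\bI-\bK).
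\]
Evaluating at $\bsig_I/N$ gives~\eqref{eq:trans}.
\end{proof}

\begin{theorem}[Steady-state MSD]\label{th:ss}
Suppose that the first- and second-order moments of $\bv(n)$ converge and that $\bI-\bK$ is invertible. Then $\zeta(n)$ tends to
\begin{equation}\label{eq:ss}
\zeta^*=\Big[\mu^2\vc(\bG^\top)^\top-2\mu\tau\big((\bB E\{\bv(\infty)\})^\top\otimes\br^\top\big)\Big]\bsig^o+\mu^2\tau^2\|\br\|^2_{\bsig^o},
\end{equation}
where $\bsig^o=\frac1N(\bI-\bK)^{-1}\bsig_I$. This applies under the hypotheses of Theorem~\ref{th:ms}, with $E\{\bv(\infty)\}$ given by~\eqref{eq:bias}.
\end{theorem}

\begin{proof}
In the limit, \eqref{eq:var} reads $\bs(\infty)(\bI-\bK)=\bff-2\mu\tau\,\by(\infty)$. Evaluate at $\bsig^o$, which lies in $\mathcal{V}$ because $\bI-\bK$ maps $\mathcal{V}$ onto itself.
\end{proof}

\subsection{Accuracy of the small step-size model}\label{sec:acc}

The four theorems are now proved. The bound~\eqref{eq:T} also measures what is lost by using $\bB^\top\otimes\bB^\top$ in~\eqref{eq:trans} and~\eqref{eq:ss}. Here $\bv$, $\zeta$, $\bB(n)$, $\bH_k(n)$ and $\beta_k$ refer to version~(a), while $\bar{\bv}$ and $\bar\zeta$ refer to version~(b), driven by the same $\bg(n)$ from the same initial condition. Let $\lambda_k=\lambda_{\min}(\bR_k)$, and choose $\theta\ge0$, independent of $\mu$, such that $E\{(\bH_k(n)-\bR_k)^2\}\le\theta^2\lambda_k^2\bI$ for all $k$.

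\begin{proposition}[Approximation error]\label{prop}
Suppose that $\mu(\beta_k+2\tau q_k)\le1$ for all $k$, and let $\kappa=N\theta^2\max_k\lambda_k$. Then, for $n\ge1$,
\[
0\le\zeta(n)-\bar\zeta(n)\le\kappa\mu\max_{j<n}\zeta(j),\qquad 0\le\zeta^*-\bar\zeta^*\le\kappa\mu\,\zeta^* .
\]
\end{proposition}

\begin{proof}
With $\be(j)=(\bB(j)-\bB)\bv(j)$, subtracting the two recursions gives
\[
\bv(n)=\bar{\bv}(n)+\sum_{i=0}^{n-1}\bB^i\be(n-1-i).
\]
The terms on the right are mutually orthogonal in $L^2$. Indeed, $\be(j)$ has zero mean given $\bv(0)$ and the data before time $j$. It is also uncorrelated with $\bg(m)$ for $m\ge j$, since the noise at time $m$ has zero mean and is independent of $\be(j)$ and the regressors. Finally, $\bar{\bv}(n)$ is an affine function of $\bv(0)$ and the $\bg(m)$.

Take $\bT$ and $\bdel$ from Lemma~\ref{lem} for version~(b). The step-size condition gives $\alpha_k\bI-\mu\bR_k\ge0$, so $\delta_k=\mu\lambda_k$. By the triangle inequality, $\rms(\be(j))\le\theta\sqrt{N\zeta(j)}\,\bA^\top\bdel$. Orthogonality and~\eqref{eq:T} now yield
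\[
0\le\zeta(n)-\bar\zeta(n)\le\theta^2\sum_{i=0}^{n-1}\|\bt_i\|^2\,\zeta(n-1-i),\qquad \bt_i=\bT^i\bA^\top\bdel=\bT^i\one-\bT^{i+1}\one .
\]
The entries of $\bt_i$ lie in $[0,\mu\max_k\lambda_k]$, and $\sum_i\bt_i\le\one$ by telescoping. Hence $\theta^2\sum_i\|\bt_i\|^2\le\kappa\mu$, which proves the first bound. Both MSD sequences converge by Theorem~\ref{th:ms}, and dominated convergence gives the second.
\end{proof}

\section{Examples}

\subsection{Tightness of the step-size range}

For zero-mean Gaussian regressors and $\bC=\bI$, we have $E\{\bH_k^2(n)\}=2\bR_{x,k}^2+\tr(\bR_{x,k})\bR_{x,k}$. Strategy~\eqref{eq:atc} is then mean-square stable, for every admissible $\bA$, if
\[
\mu\big[\tr(\bR_{x,k})+2\lambda_{\max}(\bR_{x,k})+2\tau q_k\big]<2\qquad\text{for all }k .
\]
For a single node with $\bR_{x,1}=\bI_L$, this reads $\mu(L+2)<2$. It is the exact stability range, since $\zeta(n+1)=[1-2\mu+\mu^2(L+2)]\zeta(n)+\mu^2L\sigma_{z,1}^2$.

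The term $2\tau q_k$ cannot be reduced in general either. Take two single-node clusters with $L=1$, $x_k(n)=\pm1$ and $\rho_{12}=\rho_{21}=1$. Then $\beta_k=q_k=1$, and $\bB(n)=\bB$ has the eigenvalue $1-\mu(1+2\tau)$. Stability therefore fails as soon as~\eqref{eq:step} does.

\subsection{Role of the hypotheses}

The conditions that we made explicit cannot be dropped. If $N=L=1$, $v(0)=1$ and $E\{x^4(n)\}=\infty$, then $\zeta(1)=\infty$ for every $\mu>0$. If two nodes form one cluster with $\bA=\bI$ and $c_{11}=c_{21}=1$, then node~2 never updates, $\bB-\bI$ is singular, and~\eqref{eq:bias} is meaningless. Lastly, stability of $\bB^\top\otimes\bB^\top$ does not suffice for the algorithm outside the small step-size regime assumed in~\cite{CRS}. In the single-node Gaussian example with $L=1$ and $\mu=1$, we have $\bB=0$, whereas the exact $\bK$ equals $2$.

\section{Conclusion and perspectives}

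We obtained the mean and mean-square stability of clustered multitask diffusion LMS from the single condition $\mu(\beta_k+2\tau q_k)<2$, read with two values of $\beta_k$. The MSD expressions then followed directly from the variance relation. The proofs never use the symmetry of $\bP$, so they also cover asymmetric regularization weights such as those of~\cite{CRSj}. They do rely on independence over time, and temporally correlated regressors would require a different argument.

\end{document}
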